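# Equilibrium Convergence of Multi-Player Monte Carlo Tree Search

Claude

*Autonomous unpublished manuscript*

## Abstract

We settle whether UCT converges to an equilibrium in finite multi-player games of perfect information, a property attributed to it since 2008. It does not. We give two fixed games without chance moves such that, for every exploration constant and every tie-breaking rule: (i) in the first, with three players, the visit frequencies are infinitely often *bounded away from Nash equilibrium*; and (ii) in the second, with six players, the root frequencies converge to a move that *no subgame-perfect equilibrium plays*. We then prove the guarantee that does hold: the outcomes of the search approach those of subgame-perfect equilibria *with public randomization*. Finally, we give an exploration bonus under which the search converges to a subgame-perfect equilibrium in every finite game, at every polynomial rate below $n^{-1/2}$.

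## 1 Introduction

Monte Carlo tree search (MCTS) is a standard method for choosing moves in large games (Browne et al., 2012; Silver et al., 2018). It repeatedly simulates the game from the current position and treats the choice at each node as a multi-armed bandit. In UCT (Kocsis and Szepesvári, 2006), a node selects the child with the largest average payoff plus a logarithmic bonus. Later analyses use polynomial bonuses (Coquelin and Munos, 2007; Shah et al., 2020).

The method extends directly to any number of players. Each simulation returns a payoff vector, and each node uses the coordinate of the player who moves there (Sturtevant, 2008; Petosa and Balch, 2019). Ties then become important. In a two-player zero-sum game, a player who is indifferent between two moves leaves the opponent indifferent too. In a general game, the way one player divides her visits between tied moves determines what the others receive. This happens, for example, whenever a losing player decides which rival wins.

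It is therefore natural to ask whether the search approaches an equilibrium. Sturtevant (2008) argued that UCT computes an equilibrium, possibly a mixed one, and Browne et al. (2012) report this as a convergence result. If the visit frequencies converge, their limit is indeed an equilibrium. The difficulty is that regret bounds do not control the frequencies of tied moves. Appendix A discusses earlier work further.

In this work, we show that the convergence claim is false, identify what survives of it, and repair the algorithm. The common mechanism is that *a tie acts as an amplifier*. A small difference between the averages of two tied moves causes a much larger difference between their visit frequencies. The next player up sees this as a difference in payoffs. Under UCT, three successive ties amplify an integer rounding effect into an oscillation of constant size.

Sec. 3 studies a single node as a non-stationary bandit with tied arms. Sec. 4 applies these results recursively on trees. All proofs are given in the text or the appendices.

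**Contributions.** Our main contribution is a counterexample to the equilibrium convergence of UCT (Theorem 2). We also prove a limit theorem valid for all the usual bonuses (Theorem 1), a non-asymptotic guarantee for slowly decaying bonuses (Theorem 3), and the sharpness of the depth condition in that guarantee (Theorem 4).

## 2 Background

### 2.1 Games of perfect information

A game is a finite rooted tree. Each leaf $\ell$ pays $u_i(\ell)\in[0,1]$ to player $i$, and $u_i(\mu)$ denotes the expected payoff under a distribution $\mu$ on leaves. Each internal node $v$ is either a *decision node*, owned by one player, or a *chance node*, with a distribution $q_v$ of full support on its children. The *depth* $H$ is the largest number of decision nodes on a path.

A *profile* $\sigma$ specifies a distribution on the children of every decision node. We write $\mu_v^\sigma$ for the resulting distribution of the leaf reached from $v$. The *Nash gap* of $\sigma$ is the most that one player can gain at the root by changing her own strategy.

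A profile is a *subgame-perfect equilibrium* (SPE) if, at each node of player $i$, it uses only children $a$ that maximize $u_i(\mu_a^\sigma)$. We denote by $\sigma^*$ the SPE obtained by backward induction with uniform mixing over the maximizers, and write $\mu_v^*=\mu_v^{\sigma^*}$.

We also need equilibria with *public randomization*, in which all players observe a fresh random signal before each move (Harris et al., 1995). Their outcome distributions from $v$ form a polytope $E(v)$. At a leaf, $E(v)$ contains only the point mass at $v$. At a chance node, $E(v)=\sum_a q_v(a)E(a)$. At a node of player $i$,

$$
E(v)=\operatorname{conv}\bigcup_a\{\mu\in E(a):u_i(\mu)\ge m_v\},\qquad m_v=\max_a\min_{\mu\in E(a)}u_i(\mu). \tag{1}
$$

Indeed, the mover can secure $m_v$ whatever the signal. Conversely, the signal can announce any child and continuation worth at least $m_v$ to her, with each deviation followed by her worst continuation.

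### 2.2 Multi-player Monte Carlo tree search

As in earlier analyses, the whole tree is stored and each simulation descends from the root to a leaf. Each chance node reads its moves from its own i.i.d. sequence.

We measure time at a node by its own number of visits. Let $\hat\mu_v(t)$ be the empirical distribution of the leaves reached on the first $t$ visits to $v$. Let $N_a(t)$ count those visits that pass to the child $a$. Then

$$
\hat\mu_v(t)=\sum_a\frac{N_a(t)}{t}\,\hat\mu_a(N_a(t)). \tag{2}
$$

A node of player $i$ first tries each child once. Afterwards, *at time $t$*, meaning on visit $t+1$, it selects a child maximizing

$$
u_i\big(\hat\mu_a(N_a(t))\big)+B(t,N_a(t)). \tag{3}
$$

Ties in (3) may be broken in any way. After $T$ simulations, the visit frequencies at all decision nodes form the *empirical profile* $\hat\sigma_T$.

For $c>0$ and $0<b\le1$, we consider the bonuses

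$$
B_{\rm UCT}(t,n)=c\sqrt{\frac{\ln t}{n}},\qquad
B_b(t,n)=c\Big(\frac{\sqrt t}{n}\Big)^{b},\qquad
B_{\rm slow}(t,n)=\frac{c\sqrt t}{n}+\frac1{\ln(n+1)}.
$$

The bonus $B_{1/2}$ is the usual polynomial one. The bonus $B_1$ is that of AlphaZero with a uniform prior, except that AlphaZero divides by $n+1$. We propose $B_{\rm slow}$. All of them satisfy the following assumption.

**Assumption 1.** The bonus is nonnegative. For each $n$, we have $B(t,n)\ge2$ for all large $t$. For each $\varepsilon>0$, we have $\max_{\varepsilon t\le n\le t}B(t,n)\to0$ as $t\to\infty$.

## 3 Non-stationary bandits with tied arms

Fix a decision node with $d$ children, which we call arms. Let $\bar x_a(n)\in[0,1]$ be the mover's average payoff over the first $n$ visits to arm $a$. The results of this section hold path by path and require no independence.

We repeatedly use one inequality. Suppose that $N=N_a(t)\ge2$, and let $s<t$ be the last time at which $a$ was selected. Then $s\ge N-1$, and every arm $a'$ satisfies

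$$
\bar x_{a'}(N_{a'}(s))+B(s,N_{a'}(s))\le\bar x_a(N-1)+B(s,N-1). \tag{4}
$$

### 3.1 Arms whose averages may oscillate

**Lemma 1.** *Under Assumption 1, every arm is selected infinitely often. If $t_k\to\infty$ and $\liminf_k N_a(t_k)/t_k>0$, then*

$$
\liminf_k\bar x_a(N_a(t_k))\ge\max_{a'}\liminf_n\bar x_{a'}(n).
$$

*Proof.* Apply (4) to an arm with $N\ge\varepsilon t$. As $t\to\infty$, we have $s\to\infty$ and $B(s,N-1)\to0$. For the most visited arm, this shows that all bonuses at time $s$ are below $2$. Hence no count stays bounded. For the second claim, drop the bonus on the left of (4) and use $|\bar x_a(N)-\bar x_a(N-1)|\le1/N$. ∎

### 3.2 Arms whose averages converge polynomially

To balance tied arms, the bonus must respond to a difference in counts more strongly than the averages fluctuate.

**Assumption 2 (with exponent $\kappa>0$).** The bonus is nonnegative, and there is $\delta>0$ such that:

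1. $B(t,n)\ge2$ whenever $n\le\delta\sqrt t$;
2. for each $\varepsilon>0$ there is $L\ge1$ such that $B(t,n)\le\varepsilon$ whenever $n\ge L\sqrt t$;
3. $B(t,n)-B(t,N)\ge\delta(1-n/N)\,n^{-\kappa}$ whenever $1\le n\le N\le t$.

This implies Assumption 1. Both $B_b$ and $B_{\rm slow}$ satisfy the first two conditions. Since $1-x^b\ge b(1-x)$ on $[0,1]$, the bonus $B_b$ satisfies the third with $\kappa=b/2$. The mean value theorem on $[n,\min(N,2n)]$ gives

$$
\frac1{\ln(n+1)}-\frac1{\ln(N+1)}\ge\frac{1-n/N}{3\ln^2(3n)}.
$$

Thus $B_{\rm slow}$ satisfies Assumption 2 with *every* $\kappa>0$. The next result is proved in Appendix B.

**Lemma 2.** *Let Assumption 2 hold with $\kappa<\alpha\le1/2$. Fix $w_1,\dots,w_d\in[0,1]$, and let $\pi$ be uniform on the arms with the largest $w_a$. There are constants $C,p$ with the following property. If $K\ge1$ and $|\bar x_a(n)-w_a|\le Kn^{-\alpha}$ for all $a$ and $n$, then*

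$$
\sum_a\Big|\frac{N_a(t)}t-\pi_a\Big|\le CK^p\,t^{-(\alpha-\kappa)}\qquad\text{for all }t\ge1.
$$

Each decision node therefore costs at most $\kappa$ in the convergence exponent.

### 3.3 Stop-or-continue bandits

Our counterexamples use nodes with two arms. The arm *stop* is a leaf that pays the mover $w$. The first $n$ visits to the arm *continue* pay her $nw+D(n)$ in total. We call $D$ the *input* of the node.

Let $A(t)$ and $Z(t)$ count the selections of continue and stop. We call $Y(t)=A(t)-Z(t)$ the *output*. Let $\tau(n)$ be the last time at which $A=n$, so that continue is selected at time $\tau(n)$.

For a bonus of the form $c(f(t)/n)^b$, rearranging (3) shows that continue is selected only if

$$
\Big(\frac AZ\Big)^b\le1+\frac{D(A)\,A^{b-1}}{c\,f(t)^b}, \tag{5}
$$

and stop is selected only if the reverse weak inequality holds.

Put $g(n)=\sqrt{n/\ln n}$, and let $M_k\to\infty$. We say that $D$ has *pulses of order $j$ ending at $M_k$* if there are $\delta>0$ and integers $m_k=\Theta(M_k^{1/4})$ and $M_k^-\sim M_k$ such that, for all large $k$,

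$$
D(n)\ge\delta\,g(n)^j\qquad\text{whenever }m_k\le n\le M_k^-.
$$

The next lemma, proved in Appendix C, shows that UCT amplifies its input by a factor of order $g$.

**Lemma 3.** *Use $B_{\rm UCT}$. Let $F\ge0$ be eventually nondecreasing with $F(n)=o(\sqrt{n\ln n})$, and suppose that $D(n)\ge-F(n)$ for all large $n$.*

1. *For large $t$, $Y(t)\ge-1-\frac3cF(t)g(t)$. In particular, $Z(t)\le(1+o(1))A(t)$.*
2. *For large $n$ with $D(n)\le F(n)$, we have $Y(\tau(n))\le\frac2cF(n)g(n)$. Along such $n$, $\tau(n)\sim2n$.*
3. *If $D$ has pulses of order $j\in\{0,1\}$ ending at $M_k$, then $Y$ has pulses of order $j+1$ ending at $2M_k$.*
4. *If $D$ has pulses of order $2$ ending at $M_k$, then there are times $R_k\sim M_k$ with $Z(R_k)=O(M_k^{1/4})$.*

## 4 Equilibrium convergence of Monte Carlo tree search

### 4.1 The guarantee that always holds

**Theorem 1.** *Under Assumption 1, the following hold almost surely in every finite game.*

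1. *Every node $v$ is visited infinitely often, and every limit point of $\hat\mu_v(t)$ lies in $E(v)$.*
2. *If $\hat\sigma_T$ converges, its limit is an SPE.*

*Proof.* Work on the almost sure event that the frequencies at each chance node converge to $q_v$. By Lemma 1 and induction from the root, every node is visited infinitely often.

We now use induction from the leaves, where the first claim is trivial. Suppose that $\hat\mu_v(t_k)\to\mu$. Pass to a subsequence along which $N_a(t_k)/t_k\to\lambda_a$ and $\hat\mu_a(N_a(t_k))\to\mu_a$ for every child $a$. Then $\mu_a\in E(a)$ by induction, and $\mu=\sum_a\lambda_a\mu_a$ by (2).

At a chance node, $\lambda=q_v$. At a node of player $i$, Lemma 1 shows that every $a$ with $\lambda_a>0$ satisfies

$$
u_i(\mu_a)\ge\max_{a'}\liminf_n u_i(\hat\mu_{a'}(n))\ge m_v. \tag{6}
$$

In both cases $\mu\in E(v)$.

If $\hat\sigma_T\to\sigma$, then (2) gives $\hat\mu_a(n)\to\mu_a^\sigma$ at every node. The first inequality in (6) then says that $\sigma$ is an SPE. ∎

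In two-player zero-sum games, and in games where backward induction meets no ties, all elements of $E(v)$ have the same payoffs. The average payoffs of the search then converge to the equilibrium payoffs. In general, however, (1) allows a mixture of moves that the mover values differently. We now show that UCT produces such mixtures.

### 4.2 UCT does not converge to equilibrium

The game $\Gamma$ is a chain with root $v_6$. Node $v_0$ has three leaves $\ell_0,\ell_1,\ell_2$. At each node $v_j$ with $j\ge1$, the mover either continues to $v_{j-1}$ or stops at a leaf $z_j$. Player 3 owns $v_0,v_1,v_2$, player 1 owns $v_3,v_5$, and player 2 owns $v_4,v_6$. The payoffs are as follows.

| | $\ell_0$ | $\ell_1$ | $\ell_2$ | $z_1$ | $z_2$ | $z_3$ | $z_4$ | $z_5$ | $z_6$ |
|---|---|---|---|---|---|---|---|---|---|
| $u_1$ | 1/2 | 3/8 | 1 | 1/2 | 1/2 | 1/2 | 0 | 1/4 | 0 |
| $u_2$ | 1 | 1 | 1 | 1 | 1 | 0 | 1/2 | 1 | 1/2 |
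| $u_3$ | 1/2 | 1/4 | 0 | 3/4 | 1 | 0 | 0 | 0 | 0 |

The game $\Gamma'$ extends the chain by $v_7,v_8,v_9$, owned by new players 4, 5 and 6 respectively. Players 1–3 receive $0$ at the new leaves. The new players receive $1$ at every leaf, except that

$$
\begin{aligned}
&u_4(z_5)=0, &&u_4(z_7)=0.45,\\
&u_5(z_6)=u_5(z_7)=0, &&u_5(z_8)=0.45,\\
&u_6(z_5)=u_6(z_6)=0, &&u_6(z_9)=0.4.
\end{aligned}
$$

**Theorem 2.** *Run UCT with any $c>0$ and any tie-breaking rule.*

1. *In $\Gamma$, the Nash gap of $\hat\sigma_T$ has limit superior at least $1/12$.*
2. *In $\Gamma'$, every SPE continues at the root with probability one. UCT continues at the root in only $T^{o(1)}$ of its first $T$ simulations.*

*Proof sketch (full proof in Appendix D).* The counts of $\ell_1$ and $\ell_2$ are roundings of two proportional quantities. Their mismatch gives $v_3$ a nonnegative input that stays positive for long stretches and then drops to zero. Nodes $v_3$ and $v_4$ amplify these pulses.

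During a pulse, player 1 almost never stops at $v_5$. Player 2 then becomes indifferent at $v_6$ and splits his visits evenly. When the pulse ends, player 1 catches up on her stops. Continuing at $v_6$ becomes strictly better for player 2, but a third of his visits have already gone to stopping.

In an SPE, the leaves $z_5$ and $z_6$ never both occur. Under UCT, they infinitely often have combined frequency about $2/3$. Players 4 and 5 cap their combined equilibrium probability at $0.55$, so UCT shows player 6 a threat that no SPE contains. ∎

### 4.3 A bonus with guaranteed convergence

**Theorem 3.** *Let the game have depth $H$, and let Assumption 2 hold with $H\kappa<1/2$. Then $\hat\sigma_T\to\sigma^*$ almost surely. Moreover, for every $0<\lambda<1/2-H\kappa$ there are $C,\xi>0$ such that, for all $z\ge1$,*

$$
\mathbb P\Big[\exists\,v,n:\ \|\hat\mu_v(n)-\mu_v^*\|_1\ge z\,n^{-\lambda}\Big]\le C\exp(-z^\xi/C).
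$$

*In particular, this holds for $B_b$ when $b<1/H$. For $B_{\rm slow}$, it holds in every finite game and for every $\lambda<1/2$.*

*Proof sketch (full proof in Appendix E).* Chance frequencies converge with any exponent below $1/2$. By Lemma 2, the exponent falls by at most $\kappa$ at each decision node. ∎

The bonus $B_{\rm slow}$ requires no knowledge of the depth, the payoff gaps or the ties. No exponent above $1/2$ is possible for $\hat\mu_v(n)$, as a single fair coin shows. The constants $C$ and $\xi$ depend on the game, the bonus and $\lambda$.

Our last result, proved in Appendix F, shows that the condition $H\kappa<1/2$ cannot be relaxed to include equality.

**Theorem 4.** *For every $H\ge1$ there is a game of depth $H$ in which, under $B_{1/H}$ with any $c>0$ and any tie-breaking rule, the root frequencies almost surely do not converge.*

Thus the frequencies can fail to converge at depth one under $B_1$, and at depth two under $B_{1/2}$.

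## 5 Conclusion

Multi-player UCT need not approach equilibrium, and it can commit permanently to a move that backward induction rules out. Its outcomes are guaranteed to approach equilibrium outcomes once public randomization is allowed. A slowly decaying bonus restores convergence to an ordinary SPE.

The examples in Theorem 2 refute an asymptotic claim. Their oscillations occur at very large times, and we do not claim that they are visible at practical budgets. We leave open whether the Nash gap of UCT can fail to vanish with two players, and whether it can fail to vanish under $B_b$.

## Appendix A. Extended related work

### A.1 Multi-player search and learning

Luckhardt and Irani (1986) introduced the max$^n$ form of backward induction. The closest work to ours is Sturtevant (2008), who observed that UCT mixes between tied moves and argued that it computes an equilibrium. Part 2 of Theorem 1 is that conclusion under the additional hypothesis of convergence. Theorem 2 shows that the hypothesis cannot be removed. Jehiel and Samet (2005) obtain approximate subgame perfection for a related averaging rule with constant exploration, in games without ties.

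### A.2 Analyses of MCTS and of tied arms

Shah et al. (2020) prove convergence with polynomial bonuses by passing a concentration bound up the tree. Cömer et al. (2025) treat random transitions. Santos et al. (2026) carry out the induction for a nonlinear statistic of the pooled outcomes at a node. Theorem 3 uses this layer-by-layer scheme, applied to the whole distribution of pooled outcomes. Its new ingredient is control of the allocation among tied arms. For a single bandit with i.i.d. arms of equal mean, Kalvit and Zeevi (2021) show that UCB splits its samples evenly in the limit.

### A.3 Negative results

Coquelin and Munos (2007) and Orseau and Munos (2024) analyze stop-or-continue chains by comparing the two indices at a selection time, a technique that we also use. Their single-player examples give very long transients, whereas the failure in Theorem 2 never ends.

For simultaneous moves, Shafiei et al. (2009) show that UCT can miss equilibrium. Kovařík and Lisý (2020) show the same for a specially constructed no-regret rule. Our examples use unmodified UCT and purely sequential moves.

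## Appendix B. Proof of Lemma 2

All constants below are independent of $K$. Put $p=4/(\alpha-\kappa)$. We may assume $t\ge C_0K^p$ for a large constant $C_0$, since otherwise the left side is at most $2\le2C_0K^pt^{-(\alpha-\kappa)}$.

**Every arm is explored.** Apply (4) to the most visited arm. For $t$ larger than a constant, $s\ge N-1\ge t/(2d)$, and condition 2 of Assumption 2 gives $B(s,N-1)<1$. All bonuses at time $s$ are then below $2$. By condition 1, every arm $a'$ satisfies

$$
N_{a'}(t)\ge N_{a'}(s)\ge\delta'\sqrt t,\qquad\delta'=\delta/\sqrt{2d}. \tag{7}
$$

**Inferior arms are rarely selected.** Let $\Delta=\max_{a'}w_{a'}-w_a>0$, and take $L$ from condition 2 with $\varepsilon=\Delta/4$. Suppose that $N_a(t)-1\ge L\sqrt t$.

The last selection of $a$ then occurs at a time $s\ge\sqrt t$, with bonus at most $\Delta/4$. By (7) applied at time $s$, all counts are at least $\delta't^{1/4}$. For large $C_0$, all averages are therefore within $\Delta/4$ of their limits. Inequality (4), with $a'$ optimal, gives $\Delta\le3\Delta/4$. This contradiction shows that $N_a(t)\le L\sqrt t+1$.

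**Optimal arms are balanced.** The most visited arm is consequently optimal. Let $N$ be its count and $s$ its last selection time. Let $a'$ be another optimal arm, and put $n=N_{a'}(s)$. If $n<N-1$, then (4) and condition 3 give

$$
1-\frac n{N-1}\le\frac{2K}{\delta}\,n^{-(\alpha-\kappa)}. \tag{8}
$$

By (7), the right side is at most $1/2$ for large $C_0$. Hence $n\ge t/(4d)$. Substituting this into (8) gives $N-1-n\le C_1Kt^{1-(\alpha-\kappa)}$.

Thus the counts of the optimal arms at time $t$ differ by at most $1+C_1Kt^{1-(\alpha-\kappa)}$. Their sum is $t-O(\sqrt t)$. Since $\alpha-\kappa<1/2$, the lemma follows. ∎

## Appendix C. Proof of Lemma 3

For UCT, (5) compares $\sqrt{A/Z}$ with $1+D(A)/(c\sqrt{A\ln t})$. Put

$$
\varepsilon(n)=\frac{F(n)}{c\sqrt{n\ln n}},\qquad\text{so that}\qquad\varepsilon(n)\to0,\quad n\,\varepsilon(n)=\frac{F(n)g(n)}c.
$$

Given $t$, let $s<t$ be the last time at which stop was selected. Then $Z(t)=Z(s)+1$ and $Y(t)\ge Y(s)-1$. By Lemma 1, both $s$ and $A(s)$ tend to infinity with $t$.

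**Part 1.** At time $s$ we have $\sqrt{A/Z}\ge1-\varepsilon(A)$. For large $t$, this gives $Z-A\le3A\varepsilon(A)\le\frac3cF(t)g(t)$, which proves the bound on $Y(t)$. The second statement follows because $F(t)g(t)=o(t)$.

**Part 2.** At time $\tau(n)$, continue is selected, so $\sqrt{n/Z}\le1+\varepsilon(n)$. Hence $Z\ge n(1-2\varepsilon(n))$, which is the stated bound. Together with part 1, it gives $Z\sim n$ and $\tau(n)\sim2n$.

**Part 3.** We show that $Y(t)=\Omega(g(t)^{j+1})$ uniformly over

$$
5m_k\le t\le2M_k^--M_k/\sqrt{\ln M_k}.
$$

Note that $g(t)^{j+1}\le t/\ln t$. If $A(t)>M_k^-$, then $Y(t)=2A(t)-t\ge M_k/\sqrt{\ln M_k}$, which suffices. The case $Y(t)\ge t/2$ is also immediate.

In the remaining case, $Z(s)\ge t/4-1$. Part 1 gives $A(s)\ge t/5$, so $m_k\le A(s)\le M_k^-$. Since stop was selected at time $s$,

$$
\sqrt{\frac{A(s)}{Z(s)}}\ge1+e,\qquad e=\frac{\delta\,g(t/5)^j}{c\sqrt{t\ln t}}.
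$$

Therefore $Y(t)\ge2eZ(s)-1=\Omega(g(t)^{j+1})$.

**Part 4.** Let $R_k$ be the first time at which $A=M_k^-$, and define $s$ from $t=R_k$. By part 1, $Z(s)\le2A(s)$ for large $k$. If $A(s)<m_k$, then $Z(s)\le2m_k$. Otherwise, at time $s$,

$$
\sqrt{\frac AZ}\ge\frac{\delta\,g(A)^2}{c\sqrt{A\ln s}},
$$

so $Z\le(c/\delta)^2\ln^2A\,\ln s=O(\ln^3M_k)$. In both cases $Z(R_k)=O(M_k^{1/4})$, and hence $R_k=M_k^-+Z(R_k)\sim M_k$. ∎

## Appendix D. Proof of Theorem 2

Constants in this appendix may depend on $c$ and on the run.

### D.1 The source of the pulses

**Lemma 4.** *Under UCT, suppose that one arm is a leaf paying $w$, and that every other arm $a$ has $\bar x_a(n)\to w-\Delta_a$ with $\Delta_a>0$. Then $N_a(t)\sim c^2\ln t/\Delta_a^2$. If $a$ is itself a leaf, then*

$$
\frac{c^2\ln t}{\Delta_a^2}-o(1)\le N_a(t)\le\frac{c^2\ln t}{\Delta_a^2}+1.
$$

*Proof.* Applying (4) to $a$ gives $w-\bar x_a(N-1)\le c\sqrt{\ln t/(N-1)}$. This proves the upper bounds.

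The best leaf was therefore last selected at a time $s\ge t-O(\ln t)$, with bonus $O(\sqrt{\ln t/t})$. Applying (4) to that leaf gives

$$
c\sqrt{\frac{\ln s}{N_a(s)}}\le w-\bar x_a(N_a(s))+O\Big(\sqrt{\frac{\ln t}t}\Big).
$$

Since $N_a(t)\ge N_a(s)$, the lower bounds follow. ∎

Among the first $n$ visits to $v_2$, let $L_1(n)$ and $L_2(n)$ count those ending at $\ell_1$ and $\ell_2$. Define the integer $S(n)=4L_2(n)-L_1(n)$.

**Lemma 5.** *For large $n$, $0\le S(n)=O(\ln\ln n)$. There are integers $M_k\to\infty$ and a constant $C$ such that, for large $k$,*

$$
S(M_k)=0,\qquad S(n)\ge1\ \text{ for }M_k^{1/4}\le n<M_k,\qquad\ln M_{k+1}\le(\ln M_k)^C.
$$

*Proof.* Once the three leaves of $v_0$ have been tried, $S=3$. It decreases, by one, only when $\ell_1$ is selected. Suppose that $S=0$ and that $\ell_1$ has bonus $y$. Then $\ell_2$ has bonus $2y$. To be selected over $\ell_0$, the leaf $\ell_1$ needs $1/4+y>1/2$. But then $2y>1/4+y$, so $\ell_2$ has a larger index than $\ell_1$. Hence $S$ stays nonnegative.

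Let $r(n)$ count the visits to $v_0$ among the first $n$ visits to $v_2$. Apply Lemma 4 successively at $v_0$, $v_1$ and $v_2$. Player 3's averages at $v_0$ and $v_1$ tend to $1/2$ and $3/4$, so the limiting gaps at $v_1$ and $v_2$ both equal $1/4$. Thus

$$
r(n)\sim16c^2\ln\ln n,
$$

and $S(n)\le4r(n)=O(\ln\ln n)$.

Put $x(n)=4c^2\ln r(n)$. This function is nondecreasing and equals $4c^2\ln\ln\ln n+\text{const}+o(1)$. In particular, its increments tend to zero, and $x(\lceil n^{1/4}\rceil)=x(n)-o(1)$. Lemma 4 at $v_0$ gives

$$
x-o(1)\le L_2\le x+1,\qquad4x-o(1)\le L_1\le4x+1.
$$

Let $k$ be a large integer. Whenever $x\in[k+0.1,k+0.9]$, we have $L_2=k+1$. If $x\in[k+0.1,k+0.4]$, then $L_1\le4k+2$, so $S>0$. If $x\in[k+0.8,k+0.9]$, then $L_1\ge4k+4$, so $S=0$.

Let $M_k$ be the first $n$ with $x(n)\ge k+0.1$ and $S(n)=0$. Then $k+0.4<x(M_k)\le k+0.9$. Every $n\in[M_k^{1/4},M_k)$ has $x(n)\ge k+0.1$, and hence $S(n)\ge1$. Finally, $x(M_{k+1})-x(M_k)\le2$ gives $\ln\ln M_{k+1}\le C\ln\ln M_k$. ∎

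### D.2 Proof of part 1

We write $A_j,Z_j,Y_j,D_j,\tau_j$ for the quantities of Sec. 3.3 at $v_j$. The payoff table gives

$$
\begin{aligned}
D_3(n)&=\tfrac18S(n), & D_4(n)&=\tfrac12Y_3(n),\\
D_5(n)&=\tfrac14Y_4(n)+\tfrac18S(n'), & D_6(n)&=\tfrac12Z_5(n)+\tfrac12Y_3(n'').
\end{aligned}
$$

Here $n'=A_3(A_4(n))$ and $n''=A_4(A_5(n))$. Both are at most $n$ and tend to infinity. Write $M=M_k$ and let $k\to\infty$. We apply Lemma 3 at four successive nodes.

**Node $v_3$.** By Lemma 5, $D_3$ is eventually nonnegative, vanishes at $M$, and has pulses of order $0$ ending at $M$. Take $F=0$. Then $Y_3\ge-1$ eventually, and $n_3=\tau_3(M)\sim2M$ satisfies $Y_3(n_3)\le0$. Also, $Y_3$ has pulses of order $1$ ending at $2M$.

If instead $F$ is a large multiple of $\ln\ln n$, then part 2 of Lemma 3 applies to every large $n$. Since $Y_3(t)\le Y_3(\tau_3(A_3(t)-1))+1$, we obtain

$$
Y_3(t)=O(g(t)\ln\ln t). \tag{9}
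$$

**Node $v_4$.** Take $F=1/2$. Then $Y_4(t)\ge-O(g(t))$, and $n_4=\tau_4(n_3)\sim4M$ satisfies $Y_4(n_4)\le O(g(n_4))$. Also, $Y_4$ has pulses of order $2$ ending at $4M$.

**Node $v_5$.** Since $0\le S(n')=O(\ln\ln n)$, the input $D_5$ inherits these three properties of $Y_4$. Take $F$ to be a large multiple of $g$, which is $o(\sqrt{n\ln n})$. Part 1 of Lemma 3 gives

$$
Z_5(t)\le(\tfrac12+o(1))\,t. \tag{10}
$$

By part 2, the time $n_5=\tau_5(n_4)$ satisfies

$$
n_5\sim8M,\qquad A_5(n_5)\sim4M,\qquad Z_5(n_5)\sim4M. \tag{11}
$$

By part 4, there is a time $R\sim4M$ with $Z_5(R)=O(M^{1/4})$.

**Node $v_6$.** Eventually $D_6\ge-1/2$. Take $F$ to be a large multiple of $g(n)\ln\ln n$, which is again $o(\sqrt{n\ln n})$. By (9), $D_6(R)\le F(R)$. Parts 1 and 2 of Lemma 3 give

$$
Z_6(t)\le(\tfrac12+o(1))\,t,\qquad Z_6(\tau_6(R))\sim4M. \tag{12}
$$

Put $T_k=\tau_6(n_5)$. Since $n_5>R$, we have

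$$
A_6(T_k)\sim8M,\qquad(4-o(1))M\le Z_6(T_k)\le(8+o(1))M. \tag{13}
$$

There are no chance nodes, so the empirical profile reproduces the empirical leaf distribution at every node. Under $\hat\sigma_{T_k}$, player 2 stops at $v_6$ with probability at least $1/3-o(1)$, by (13). By (9) and (11), continuing is better for him by

$$
D_6(n_5)/n_5=\tfrac14+o(1).
$$

Always continuing at $v_6$ therefore gains him at least $1/12-o(1)$. ∎

### D.3 Proof of part 2

**Every SPE continues at the root.** Fix an SPE, and let $p_5,p_6$ be the probabilities of reaching $z_5,z_6$ from $v_6$. Player 2 receives at least $1/2$ from $v_4$, because he can stop there. If $p_5>0$, his payoff from $v_5$ exceeds $1/2$, so he does not stop at $v_6$. Hence $p_5p_6=0$.

Suppose that $v_6$ is reached from $v_8$ with positive probability. Then players 4 and 5 both weakly prefer continuing, which requires $p_5\le0.55$ and $p_6\le0.55$. Thus $p_5+p_6\le0.55$, and player 6 receives at least $0.45$ from $v_8$. If $v_6$ is not reached, she receives $1$. In both cases continuing at $v_9$ is strictly better than stopping for $0.4$.

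**UCT almost always stops at the root.** The analysis of Sec. D.2 applies to the subtree at $v_6$ in its own time. By (10) and (12), each of $z_5$ and $z_6$ has frequency at most $1/2+o(1)$ there.

Player 4's average from continuing at $v_7$ is therefore eventually above $0.49$. By (4), she stops $O(\ln t)$ times in $t$ visits. The same argument then applies to player 5 at $v_8$.

Let $T_k'$ be the first time at $v_8$ by which $v_6$ has received $T_k$ visits. Then $T_k'\sim T_k=\Theta(M_k)$. By (11) and (13), at most a fraction $1/3+o(1)$ of these visits avoid both $z_5$ and $z_6$. Hence, for all $k$ beyond some $k_0$,

$$
u_6(\hat\mu_{v_8}(T_k'))\le0.35.
$$

If the root continues at time $t$ when $v_8$ has exactly $T_k'$ visits, its bonus must be at least $0.05$. This requires $T_k'\le400c^2\ln t$.

Given a large $T$, let $k>k_0$ be the least index with $T_k'>400c^2\ln T$. During the first $T$ simulations, the count of $v_8$ cannot pass $T_k'$. Minimality gives $M_{k-1}=O(\ln T)$. By Lemma 5,

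$$
\ln T_k'\le(\ln\ln T+O(1))^C+O(1)=o(\ln T).\qquad∎
$$

## Appendix E. Proof of Theorem 3

Put $\alpha_0=\lambda+H\kappa<1/2$. Let $\hat q_v(n)$ be the empirical distribution of the first $n$ moves at a chance node $v$, and define

$$
W=\max\Big\{1,\ \max_{v\text{ chance}}\ \sup_{n\ge1}n^{\alpha_0}\|\hat q_v(n)-q_v\|_1\Big\}.
$$

Let $d$ bound the number of children. Hoeffding's inequality and a union bound give, for $y\ge1$,

$$
\mathbb P[W>y]\le\sum_{v\text{ chance}}\sum_{n\ge1}2d\exp\big(-2y^2n^{1-2\alpha_0}/d^2\big)\le C_1e^{-y^2/C_1}. \tag{14}
$$

We claim that each node $v$ whose subtree has depth $h$ admits constants $C_v,p_v\ge1$ such that

$$
\|\hat\mu_v(n)-\mu_v^*\|_1\le C_vW^{p_v}n^{-(\alpha_0-h\kappa)}\qquad\text{for all }n\ge1. \tag{15}
$$

**Base case.** At a leaf, the left side is zero.

**Induction step.** Suppose that all children satisfy $\|\hat\mu_a(n)-\mu_a^*\|_1\le Kn^{-\alpha}$, where $K\ge1$ is a constant times a power of $W$. Let $\pi=q_v$ at a chance node and $\pi=\sigma^*(\cdot\mid v)$ at a decision node. By (2),

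$$
\|\hat\mu_v(t)-\mu_v^*\|_1\le\sum_a\Big|\frac{N_a(t)}t-\pi_a\Big|+\frac Kt\sum_aN_a(t)^{1-\alpha}.
$$

The second term is at most $dKt^{-\alpha}$.

At a chance node, we may take $\alpha=\alpha_0-h\kappa$, and the first term is at most $Wt^{-\alpha_0}$. At a decision node of player $i$, we may take $\alpha=\alpha_0-(h-1)\kappa>\kappa$. Lemma 2, with $w_a=u_i(\mu_a^*)$, then bounds the first term by $CK^pt^{-(\alpha-\kappa)}$. This proves (15).

Since $\alpha_0-h\kappa\ge\lambda$, we obtain $\sup_{v,n}n^\lambda\|\hat\mu_v(n)-\mu_v^*\|_1\le C_2W^{p'}$ for some constants $C_2,p'$. The concentration bound follows from (14) with $\xi=2/p'$.

Finally, the frequencies at $v$ are marginals of $\hat\mu_v(n)$, and every node is visited infinitely often. Hence $\hat\sigma_T\to\sigma^*$ almost surely. ∎

## Appendix F. Proof of Theorem 4

Put $b=1/H$. Let $v_0$ be a fair chance move between leaves $\ell$ and $z_0$. For $1\le j\le H$, player $j$ owns a node $v_j$, where she continues to $v_{j-1}$ or stops at $z_j$. She receives $1/2$ at $z_j$, $0$ at $z_{j-1}$, and $1$ at every other leaf.

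Let $Y_0$ be the count of $\ell$ minus the count of $z_0$, which is a simple random walk. Let $Y_j$ be the output of $v_j$, and put $y_j(n)=Y_j(n)\,n^{-(1+jb)/2}$. The input of $v_j$ is $Y_{j-1}/2$. By (5), this node continues only if

$$
\Big(\frac AZ\Big)^b-1\le\frac{y_{j-1}(A)}{2c}\,A^{(jb-1)/2}\Big(\frac At\Big)^{b/2}, \tag{16}
$$

and stops only if the reverse weak inequality holds. All statements below hold almost surely.

**The nodes below the root transmit the walk.** Hoeffding's inequality and the Borel–Cantelli lemma give $|Y_0(n)-Y_0(n')|=O(\sqrt{|n-n'|\ln n})$ uniformly over $0\le n'\le2n$. Hence $y_0(n)=O(\sqrt{\ln n})$. Also, $y_0(n')-y_0(n)\to0$ whenever $n'=n(1+O(n^{-\varepsilon}))$ for a fixed $\varepsilon>0$.

We claim that for $0\le j<H$ there is a constant $C_j>0$ with

$$
y_j(t)=C_j\,y_0(\lfloor t/2^j\rfloor)+o(1). \tag{17}
$$

This is trivial for $j=0$. For $1\le j<H$, Theorem 3 applies to the subtree at $v_j$. Thus $A(t)$ and $Z(t)$ both equal $\frac t2(1+O(t^{-\varepsilon}))$ for some $\varepsilon>0$. The left side of (16) is then $2b\,Y_j(t)\,t^{-1}(1+O(t^{-\varepsilon}))$.

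The last selection of stop before $t$ occurs at a time $s=t(1+O(t^{-\varepsilon}))$, and $Y_j(t)\ge Y_j(s)-1$. The reverse of (16) at time $s$ gives

$$
y_j(t)\ge\gamma_j\,y_{j-1}(A(s))\,(1+O(t^{-\varepsilon}))-o(1),\qquad\gamma_j=\frac{2^{(1-jb-b)/2}}{4bc}.
$$

The last selection of continue gives the matching upper bound. The induction hypothesis and the two properties of $y_0$ now yield (17) with $C_j=\gamma_jC_{j-1}$.

**The root frequency has limit inferior zero.** Put $\phi=y_{H-1}/(2c)$. At the root, (16) reads

$$
(A/Z)^b\le1+\phi(A)\,(A/t)^{b/2}. \tag{18}
$$

By (17) and the law of the iterated logarithm, $\liminf_n\phi(n)=-\infty$. If $\phi(n)\le-K$, then (18) at time $\tau(n)$ gives $n/\tau(n)\le K^{-2/b}$. Hence $\liminf_tA(t)/t=0$.

**The root frequency does not tend to zero.** Suppose that it does, and define

$$
\Phi(m)=m^{-b/2}\max_{n\le m}|\phi(n)|\,n^{b/2}.
$$

Fix $L\ge1$. For every large $m$, stop is selected at some time $t\in[Lm,2Lm]$ with $A\le m$ and $(A/Z)^b\le1/2$. The reverse of (18) gives $\Phi(m)\ge L^{b/2}/2$. Since $L$ is arbitrary, $\Phi(m)\to\infty$.

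On the other hand, (17) gives $\Phi(m)\le C\,\Psi(m)+o(1)$, where

$$
\Psi(m)=m^{-b/2}\max_{n\le m}|Y_0(n)|\,n^{(b-1)/2}.
$$

Doob's inequality on dyadic blocks yields

$$
\mathbb E[\Psi(m)]\le m^{-b/2}\sum_{k\ge0:\,2^k\le m}2^{k(b-1)/2}\cdot2\cdot2^{(k+1)/2}=O(1).
$$

By Fatou's lemma, $\liminf_m\Psi(m)<\infty$, a contradiction. Therefore $A(t)/t$ does not converge. ∎
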